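\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Robust Generalization in Learning Regular Languages\\ by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier for a regular language may be tested on strings from a different source than the one it was trained on. For strings of length $T$ and a per-state shift of $\epsilon$, Dan, Bastani, and Roth bound the cost of the shift by $2T^2\epsilon$ for a compositional model, and by $2T|S|^{T+1}\epsilon$ for an end-to-end model, where $S$ is the state set of the automaton. We derive both theorems from one three-line calculation, which improves both terms to $T\epsilon/2$. The idea is to count the probability that an edge loses under the shift as one more chance of making a mistake, and to take a union bound under the training distribution. The proof needs no auxiliary lemma, coupling, telescoping sum, or induction over distributions. A two-state example shows that the coefficient $T/2$ is optimal for both kinds of model.
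\end{abstract}

\section{Introduction}

Sequence models are often deployed on inputs whose statistics differ from those of their training data. A small change in how each symbol is generated can accumulate along a string, and one would like to know how much accuracy it can cost.

\citet{dan2022} study this question for regular languages. Strings are generated by a random walk on a deterministic finite automaton (DFA), and the emission probabilities at each state move by at most $\epsilon$ between training and testing. Their main theorem (Theorem~4.6 there) concerns a \emph{compositional} model $\hat f$, which predicts the transitions and the final states of the DFA. It states that
\begin{equation}\label{eq:dbr-comp}
L_Q(\hat f)\le\tilde L_P(\hat f)+2T^2\epsilon,
\end{equation}
where $L_Q$ is the test loss and $\tilde L_P$ is the sum of the per-step losses on the training distribution. Its companion (Theorem~4.3 there) concerns an arbitrary \emph{end-to-end} model, and states that
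\begin{equation}\label{eq:dbr-e2e}
L_Q(\hat f)\le L_P(\hat f)+2T|S|^{T+1}\epsilon.
\end{equation}
The two have separate proofs. In each, most of the work goes into following a total variation (TV) distance along the string.

We show that this work can be skipped. On each edge of the DFA, record the fraction of its training probability that is lost at test time. Intuitively, this fraction acts as a probability that the edge fails. A training string still counts toward test accuracy if it is classified correctly and none of its edges fails. Each step fails with probability at most $\epsilon/2$, so a union bound gives the result.

\paragraph{Contributions.}
After recalling the model (Section~\ref{sec:prob}), we establish \eqref{eq:dbr-comp} and \eqref{eq:dbr-e2e} under their original hypotheses, with both shift terms reduced to $T\epsilon/2$ (Section~\ref{sec:theory}). Appendices~\ref{app:e2e} and~\ref{app:comp} contain the entire proof. We also show that the coefficient is optimal, and that the same calculation applies to strings of random length. The linear rate can be deduced from known TV bounds as well, so our contribution is the short, direct derivation.

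\section{Related Work}

\paragraph{Compositional generalization.}
To prove \eqref{eq:dbr-comp}, \citet{dan2022} bound the shift in state transitions by the shift in emissions, control the state marginals by induction, and extend that estimate to state--symbol pairs. They then take a union bound under the test distribution and apply a change-of-measure lemma to each of its $T+1$ terms. A shift at one step is thereby charged again at every later step, which produces the $T^2$. Their proof of \eqref{eq:dbr-e2e} uses two further telescoping expansions. From their argument we keep only the observation that a wrong output requires a wrong step. \citet{liang2026} likewise pay one discrepancy term per step in their analysis of chain-of-thought reasoning.

\paragraph{Perturbations of sequential processes.}
The shortest alternative we know how to assemble from the literature first proves $\TV(P,Q)\le T\epsilon$ for whole strings, then converts this into a bound on losses, and then uses the observation above. The first stage has been proved by induction on the length \citep[Theorem~1]{abate2014}, by telescoping through hybrids of $P$ and $Q$ \citep[Proposition~1]{ji2023}, and by a sequential maximal coupling \citep{roberts2013,mao2026}. A recursion for the overlap of the two distributions gives the sharper nonlinear bound $2-2(1-\epsilon/2)^T$ \citep{abate2014}; see \citet{lobel2024} for state marginals. These arguments construct intermediate distributions or track a quantity from one step to the next. Ours replaces the first two stages by the expectation under $P$ of one pointwise inequality.

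\paragraph{Clipped likelihood ratios.}
Our ingredients have appeared elsewhere. Bounding a likelihood ratio from below and averaging the shortfall is the expectation method of \citet{hoang2016} in cryptography, which extends the H-coefficient technique of \citet{patarin2008}. For product distributions, \citet[proof of Lemma~3.3]{feng2023} bound the likelihood ratio by the same product of clipped ratios that we use; it arises there as the conditional probability that a greedy coupling succeeds. The shortfall of a single symbol is the rejection probability in speculative decoding \citep{leviathan2023}. Our proofs do not invoke any of these results.

\section{Learning Regular Languages}
\label{sec:prob}

We use the setting and notation of \citet{dan2022}. Fix a DFA $M=(S,\Sigma,\delta,s_0,F)$ and a length $T\ge1$. A string $x=\sigma_1\ldots\sigma_T$ visits the states $s_1=s_0$ and $s_{t+1}=\delta(s_t,\sigma_t)$, and has label $f^*(x)=\ind(s_{T+1}\in F)$.

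The training and test distributions are \emph{edge Markov chains}. Each state $s$ carries distributions $P(\cdot\mid s)$ and $Q(\cdot\mid s)$ on $\Sigma$ from which the next symbol is drawn, so that
\[
P(x)=\prod_{t=1}^TP(\sigma_t\mid s_t),\qquad Q(x)=\prod_{t=1}^TQ(\sigma_t\mid s_t).
\]
Their supports may differ. The shift is measured in unnormalized TV distance:
\[
\epsilon=\max_{s\in S}\sum_{\sigma\in\Sigma}|P(\sigma\mid s)-Q(\sigma\mid s)|.
\]
A classifier $\hat f$ has loss $L_P(\hat f)=\mathbb P_{x\sim P}[\hat f(x)\ne f^*(x)]$ under $P$, and $L_Q(\hat f)$ is defined in the same way. As in \eqref{eq:dbr-comp} and \eqref{eq:dbr-e2e}, we treat one pair of chains. Losses are linear in the distribution, so for a mixture of positive and negative examples one averages the bounds for the two pairs.

\section{Theoretical Analysis}
\label{sec:theory}

We begin with arbitrary classifiers and then specialize to compositional ones. The last two subsections are not needed for \eqref{eq:dbr-comp} or \eqref{eq:dbr-e2e}.

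\subsection{End-to-End Learning with Covariate Shift}

\begin{theorem}\label{thm:e2e}
Every classifier $\hat f$ satisfies $L_Q(\hat f)\le L_P(\hat f)+T\epsilon/2$.
\end{theorem}

The proof is in Appendix~\ref{app:e2e}. Since $T/2\le2T|S|^{T+1}$, the theorem implies \eqref{eq:dbr-e2e}. The number of states plays no role.

\subsection{Compositional Learning with Covariate Shift}

A compositional model consists of a transition predictor $\hat g:S\times\Sigma\to S$ and an acceptance predictor $\hat h:S\to\{0,1\}$. It computes $\hat s_1=s_0$ and $\hat s_{t+1}=\hat g(\hat s_t,\sigma_t)$, and outputs $\hat f(x)=\hat h(\hat s_{T+1})$.\footnote{The formula for $\hat f$ displayed by \citet{dan2022} is written with the true states and $F$. The composed predictor given here is the one that their text describes and their proof analyzes.} Both predictors are scored along the true state sequence:
\[
\tilde L_P(\hat f)=\sum_{t=1}^T\underbrace{\mathbb P_{x\sim P}[\hat g(s_t,\sigma_t)\ne\delta(s_t,\sigma_t)]}_{L_{P_t}(\hat g)}
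+\underbrace{\mathbb P_{x\sim P}[\hat h(s_{T+1})\ne\ind(s_{T+1}\in F)]}_{L_{P_{T+1}}(\hat h)}.
\]

\begin{theorem}\label{thm:comp}
Every compositional model $\hat f$ satisfies $L_Q(\hat f)\le\tilde L_P(\hat f)+T\epsilon/2$.
\end{theorem}

The proof is in Appendix~\ref{app:comp}. This is the main theorem \eqref{eq:dbr-comp}, with its shift term divided by $4T$.

\subsection{Tightness of the Bounds}

\begin{theorem}\label{thm:tight}
For every $T\ge1$ and $\epsilon\in[0,2]$, there are a two-state DFA, chains $P$ and $Q$ with shift $\epsilon$, and a compositional model $\hat f$ such that
\[
L_P(\hat f)=\tilde L_P(\hat f)=0\qquad\text{and}\qquad L_Q(\hat f)=1-(1-\epsilon/2)^T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Here $L_Q(\hat f)/\epsilon\to T/2$ as $\epsilon\to0$, so the coefficient of $\epsilon$ in Theorems~\ref{thm:e2e} and~\ref{thm:comp} cannot be lowered for any $T$. In particular, the two strategies have the same worst-case coefficient, and the exponential gap between \eqref{eq:dbr-comp} and \eqref{eq:dbr-e2e} comes from their proofs. This is consistent with the experimental advantage of state supervision reported by \citet{dan2022}, since these bounds ignore which model training selects.

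\subsection{Strings of Random Length}

\citet{dan2022} also consider chains that stop at random, and in their estimates they heuristically replace $T$ by the mean training length. For our bounds, such a replacement can be proved. Let each state emit from $\Sigma\cup\{\bot\}$, where $\bot$ ends the string, and include $\bot$ in the sum defining $\epsilon$.

\begin{theorem}\label{thm:stop}
Suppose that both chains stop almost surely and that $\bar T=\E_{x\sim P}|x|$ is finite. Then every classifier $\hat f$ satisfies $L_Q(\hat f)\le L_P(\hat f)+(\bar T+1)\epsilon/2$.
\end{theorem}

The proof is in Appendix~\ref{app:stop}. Only the mean training length enters, however long the test strings are.

\section{Conclusion}

Treating lost edge probability as a kind of mistake reduces both closed-form bounds of \citet{dan2022} to a union bound, and gives the optimal coefficient $T/2$. Since the two strategies share this coefficient, a theoretical separation between them will need more information, such as how well the training data cover the edges of the DFA.

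\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:e2e}}
\label{app:e2e}

Write $u_+=\max\{u,0\}$. Let $d(s,\sigma)=\bigl(1-Q(\sigma\mid s)/P(\sigma\mid s)\bigr)_+\in[0,1]$, with $d(s,\sigma)=0$ if $P(\sigma\mid s)=0$. Then
\begin{equation}\label{eq:d}
Q(\sigma\mid s)\ge P(\sigma\mid s)\bigl(1-d(s,\sigma)\bigr),
\qquad
\E_{\sigma\sim P(\cdot\mid s)}\,d(s,\sigma)=\sum_\sigma\bigl(P(\sigma\mid s)-Q(\sigma\mid s)\bigr)_+\le\frac\epsilon2.
\end{equation}
The last step holds because the differences sum to zero, so the positive ones make up half of their absolute sum. With $\ell(x)=\ind(\hat f(x)\ne f^*(x))$, we obtain
\begin{align*}
1-L_Q(\hat f)=\sum_xQ(x)\bigl(1-\ell(x)\bigr)
&\ge\E_{x\sim P}\Bigl[\bigl(1-\ell(x)\bigr)\prod_{t=1}^T\bigl(1-d(s_t,\sigma_t)\bigr)\Bigr]\\
&\ge\E_{x\sim P}\Bigl[1-\ell(x)-\sum_{t=1}^Td(s_t,\sigma_t)\Bigr]\\
&\ge1-L_P(\hat f)-T\epsilon/2.
\end{align*}
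The first line applies the left part of \eqref{eq:d} to each factor of $Q(x)$. The second applies $\prod_i(1-a_i)\ge1-\sum_ia_i$ for each fixed $x$; this is the union bound for independent events with probabilities $a_i\in[0,1]$. The third uses the right part of \eqref{eq:d}, since $\sigma_t$ has law $P(\cdot\mid s_t)$ given $s_t$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}
\label{app:comp}

If $\hat g$ is correct on every pair $(s_t,\sigma_t)$ and $\hat h$ is correct on $s_{T+1}$, then the model follows the true state sequence and outputs $f^*(x)$. A union bound therefore gives $L_P(\hat f)\le\tilde L_P(\hat f)$. Substitute this into Theorem~\ref{thm:e2e}. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

Take $\Sigma=\{0,1\}$, $S=\{a,b\}$, $s_0=a$, and $F=\{b\}$. Let $\delta(a,0)=a$, and send every other edge to $b$. This DFA accepts exactly the strings that contain a $1$. At both states, set $P(1\mid s)=0$ and $Q(1\mid s)=\epsilon/2$, so the shift is $\epsilon$.

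Let $\hat g\equiv a$ and $\hat h\equiv0$. Under $P$, only the edge $(a,0)$ and the state $a$ occur, and the predictors are correct there. Hence $L_P(\hat f)=\tilde L_P(\hat f)=0$. Since $\hat f\equiv0$, it errs exactly when a $1$ appears, which under $Q$ has probability $1-(1-\epsilon/2)^T$. \qed

\subsection{Proof of Theorem~\ref{thm:stop}}
\label{app:stop}

Let $N=|x|+1$ be the number of draws, with $\sigma_N=\bot$. Now $P(x)$ and $Q(x)$ are products over $t\le N$, so the first two lines of the calculation in Appendix~\ref{app:e2e} hold with $N$ in place of $T$. The event $N\ge t$ is determined before draw $t$, and on that event so is $s_t$. Thus \eqref{eq:d} gives
\[
\E_{x\sim P}\sum_{t=1}^Nd(s_t,\sigma_t)\le\sum_{t\ge1}\mathbb P_{x\sim P}[N\ge t]\,\frac\epsilon2=(\bar T+1)\frac\epsilon2,
\]
which supplies the third line. \qed

\end{document}
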